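\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}
\begin{document}
\title[Chebyshev inequality for independent coordinates]{Chebyshev inequality with known supremum of PDF: optimal exponent and three regimes for independent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Nishiyama bounded the probability that a standardized random vector in $\R^n$ leaves the ball of radius $\ep$ by a multiple of $m^{2/(n+2)}$, where $m$ bounds the density outside the ball. We ask how far this can be improved when the coordinates are independent. The optimal exponent becomes $2/3$ in every dimension $n\geq2$, and we find the exact constant as $m\to0$. For $\ep^2=tn$ with $t>1$ and $m=\kappa^{-n/2}$, the largest possible probability has three regimes as $n\to\infty$. It has an explicit positive limit for $\kappa<12$, has order $1/n$ for $12<\kappa<2\pi e$, and decays exponentially for $\kappa>2\pi e$. We determine the coefficient of $1/n$ away from its jump points, and the exponential rate unless $3<\ln(\kappa/2\pi)<t$.
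\end{abstract}
\maketitle

\section{Introduction}
Chebyshev's inequality controls a tail probability by second moments alone. Let $X\in\R^n$ have mean $0$ and identity covariance matrix, and let $D_\ep\eqdef\{x\in\R^n : |x|\geq\ep\}$. The multivariate form of the inequality \cite{chen} is $\Pr(D_\ep)\leq n/\ep^2$. Sharp refinements are known under shape assumptions such as unimodality and log-concavity (see e.g.\ \cite{ion,grechuk}).

Nishiyama \cite{nishiyama} used a different piece of information, the supremum $m_\ep$ of the density on $D_\ep$. From the maximum entropy property of the normal distribution, he obtained
\begin{equation}\label{nishiyama}
\Pr(D_\ep)\leq\min\Bigl(\frac n{\ep^2},\ (2\pi e)^{\frac n{n+2}}m_\ep^{\frac2{n+2}}\Bigr).
\end{equation}
For general vectors there is little room in (\ref{nishiyama}). Spread mass $1-p$ uniformly on a small centered ball, and mass $p$ on a centered ball whose radius makes the covariance the identity. Letting $p\to0$ shows that the exponent $2/(n+2)$ is optimal. If $\ep^2=tn$ with $t>1$ and $m_\ep\leq\kappa^{-n/2}$, the same example shows that the limit $\min(1/t,2\pi e/\kappa)$ of the bound is optimal as $n\to\infty$.

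The coordinates in this example are strongly dependent. For independent coordinates, two further bounds are available. The first ignores the density. By the recent theorem of Fu et al.\ \cite{fu} (see also Ling's proof of Samuels' conjecture \cite{ling}),
\begin{equation}\label{feige}
\Pr(D_\ep)\leq1-(1-\ep^{-2})^n\qquad(\ep^2\geq n+1).
\end{equation}
This tends to $1-e^{-1/t}$ when $\ep^2=tn$. The second is the Chernoff bound for the information content, which was used for log-concave densities in \cite{fmw}. In terms of the marginal densities $f_i$, it gives
\begin{equation}\label{renyi}
\Pr(D_\ep)\leq m_\ep^\theta\prod_{i=1}^n\int f_i^{1-\theta}.
\end{equation}
For $0<\theta<2/3$, each integral is maximized by a Student distribution \cite{costa,lyz}. The maximum tends to infinity as $\theta\to2/3$.

In this paper, we improve on these bounds for independent coordinates and construct examples that match the improvements.
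\begin{itemize}
\item For fixed $n\geq2$ and $\ep$, the optimal exponent of $m_\ep$ is $2/3$. Theorem \ref{fixed} gives the exact constant as $m_\ep\to0$.
\item For $0<\theta<2/3$, the Student constant in (\ref{renyi}) can be replaced by the normal one, at the cost of a factor polynomial in $n$. No smaller constant works (Theorem \ref{normal}).
\item In the scaling above, the worst case drops from a positive constant to order $1/n$ at $\kappa=12$, and becomes exponentially small beyond $\kappa=2\pi e$ (Theorem \ref{phases}). The middle regime disappears for identically distributed coordinates (Corollary \ref{iid}).
\end{itemize}
The main step is to show that a bound on a product density outside a ball forces the factors, after truncation, below Gaussian functions of a common width. For densities with such an envelope, we prove a strengthening of the entropy bound used in \cite{nishiyama}.

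\section{Main Results}
\noindent\textbf{Notation.}
\begin{itemize}
\item PDF: probability density function. $h(\varphi)\eqdef-\int\varphi\ln\varphi$.
\item $\mathcal P_n$: the random vectors $X\in\R^n$ whose coordinates are independent, with mean $0$, variance $1$ and PDFs $f_i$. We put $f(x)\eqdef\prod_if_i(x_i)$.
\item $m_\ep$: the essential supremum of $f$ on $D_\ep$, assumed finite. $M_i\eqdef\|f_i\|_\infty\in(0,\infty]$.
\item $B_n(\ep,m)\eqdef\sup\{\Pr(D_\ep) : X\in\mathcal P_n,\ m_\ep\leq m\}$: the best possible bound.
\item $Z$: a standard normal variable, with PDF $\gamma$.
\item $\omega_n$: the volume of the unit ball in $\R^n$.
\item $U_{a,b}$: the uniform PDF on $\{a\leq|x|\leq b\}\subset\R$, and $U_b\eqdef U_{0,b}$.
\end{itemize}
The formulation in \cite{nishiyama} is affine invariant, so our bounds apply to all invertible affine images of vectors in $\mathcal P_n$.

We use two conventions. First, we set $f_i=0$ on the null set where it is not approximately continuous. Then $\sup f_i=M_i$, and $f(x)\leq m_\ep$ at \emph{every} point with $|x|>\ep$.

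Second, in lower bounds for $B_n(\ep,m)$ we may use bounded even PDFs with variance at most $1$, provided that $m_\ep<m$. Indeed, mixing in $U_L$ with weight $O(L^{-2})$ makes the variance $1$, and the change vanishes uniformly and in $L^1$ as $L\to\infty$.

\subsection{The optimal exponent in fixed dimension}
We begin with two classical facts.

\begin{prop}(entropy upper bound)\label{entropy}\\
Every PDF $\varphi$ on $\R$ with finite second moment satisfies $h(\varphi)\leq\frac12\ln(2\pi e\int x^2\varphi)$.
\end{prop}

\begin{prop}(mass of a bounded function)\label{bathtub}\\
If $0\leq u\leq M$ on $\R$, then $(\int u)^3\leq12M^2\int x^2u$.
\end{prop}

For Proposition \ref{entropy}, see \cite{cover}. Proposition \ref{bathtub} holds because $M\one_{[-a,a]}$ has the least second moment for its mass. It shows that, for $X\in\mathcal P_n$,
\begin{equation}\label{basic}
M_i\geq12^{-1/2},\qquad \Pr(f_i(X_i)\leq y)\leq12^{1/3}y^{2/3}.
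\end{equation}

\begin{lemma}(reduction to one large coordinate)\label{onelarge}\\
Let $n\geq2$, $X\in\mathcal P_n$, $p_i\eqdef\Pr(|X_i|>\ep)$ and $s_i\eqdef1/(12M_i^2)\in[0,1]$. Then
\begin{equation}\label{pi}
p_i^3\leq12^nm_\ep^2\,\min\bigl(1,\ 1-s_i+(3-\ep^2)p_i\bigr)\prod_{j\neq i}s_j.
\end{equation}
If $\Pr(D_\ep)<1$, then also
\begin{equation}\label{cylinder}
\Pr(D_\ep)\leq\sum_ip_i+\frac{2n\omega_{n-1}\ep^nm_\ep}{1-\Pr(D_\ep)}.
\end{equation}
\end{lemma}
\begin{pf}
For $|x|>\ep$ we have $f_i(x)\leq\delta_i\eqdef m_\ep/\prod_{j\neq i}M_j$. As in \cite{nishiyama}, we shift the two tails of $f_i$ to the origin. Proposition \ref{bathtub} gives
\[
p_i^3\leq12\delta_i^2\int_{|x|>\ep}(|x|-\ep)^2f_i\leq12\delta_i^2\int_{|x|>\ep}(x^2-\ep^2)f_i.
\]
It also gives $\int_{|x|\leq\ep}x^2f_i\geq s_i(1-p_i)^3\geq s_i-3p_i$. These prove (\ref{pi}).

For (\ref{cylinder}), we replace coordinates one at a time, as in the usual proof of the Efron--Stein inequality. Let $X'$ be an independent copy of $X$, and put $X^{(j)}\eqdef(X'_1,\dots,X'_j,X_{j+1},\dots,X_n)$. Suppose that $|X|>\ep$, $\max_i|X_i|\leq\ep$ and $|X'|\leq\ep$. Then $|X^{(j-1)}|>\ep\geq|X^{(j)}|$ for some $j$. So $X^{(j-1)}$ lies both in $D_\ep$ and in the cylinder $\{|x_j|\leq\ep,\ \sum_{i\neq j}x_i^2\leq\ep^2\}$. Each $X^{(j-1)}$ has PDF $f$, and therefore
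\[
\Bigl(\Pr(D_\ep)-\sum_ip_i\Bigr)(1-\Pr(D_\ep))\leq n\cdot2\omega_{n-1}\ep^n\cdot m_\ep,
\]
which is (\ref{cylinder}).
\end{pf}

\begin{theorem}(exponent $2/3$ and its constant)\label{fixed}\\
Let $n\geq2$ and $c_n(s)\eqdef n\bigl(12^n(1-s)s^{n-1}\bigr)^{1/3}$.

(a) If $X\in\mathcal P_n$, $\ep^2>n$ and $\ep^2\geq3$, then
\[
\Pr(D_\ep)\leq c_n\Bigl(1-\frac1n\Bigr)m_\ep^{2/3}+\frac{2n\omega_{n-1}\ep^n}{1-n/\ep^2}\,m_\ep.
\]

(b) For every $\ep>0$,
\[
\lim_{m\to0}\frac{B_n(\ep,m)}{m^{2/3}}=c_n(s_*),\qquad s_*\eqdef\min\Bigl(1-\frac1n,\ \frac{\ep^2}{3n}\Bigr).
\]
\end{theorem}
\begin{pf}
Let $F\eqdef\sum_i\bigl((1-s_i)\prod_{j\neq i}s_j\bigr)^{1/3}$. Writing $s_1=s+d$ and $s_2=s-d$, we have
\[
F=P\bigl(k(d)+k(-d)\bigr)+Q(s^2-d^2)^{1/3},\qquad k(d)\eqdef\bigl((s+d)(1-s+d)\bigr)^{1/3},
\]
where $P,Q\geq0$ do not depend on $d$. Since $k$ is concave, averaging two of the $s_i$ does not decrease $F$. Hence $12^{n/3}F\leq c_n(\bar s)$, where $\bar s$ is the mean of the $s_i$. The function $c_n$ increases up to $1-1/n$ and then decreases. Part (a) now follows from Lemma \ref{onelarge} and $\Pr(D_\ep)\leq n/\ep^2$.

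For (b), take a sequence of vectors with $m_\ep\leq m\to0$. By (\ref{nishiyama}), $\Pr(D_\ep)\to0$, so $p_i\to0$. For $0<\eta<1$, the bound $f_i\leq M_i$ gives $\Pr(X_i^2\geq3(1-\eta)^2s_i)\geq\eta$. Thus $3(1-\eta)^2n\bar s<\ep^2$ as soon as $\Pr(D_\ep)<\eta^n$. It follows that $\limsup\bar s\leq\ep^2/(3n)$, and Lemma \ref{onelarge} gives $\Pr(D_\ep)\leq(c_n(s_*)+o(1))m^{2/3}$.

For the lower bound, let $a\eqdef\sqrt{3s_*}$ and $\delta\eqdef m(2a)^{n-1}$. Let every $f_i$ equal $(1-q)/(2a)$ on $|x|\leq a$, equal $\delta$ on $a<|x|\leq L$, and vanish elsewhere. Here $q=2\delta(L-a)$, and $L$ makes the variance $1$. As $m\to0$, we have $2\delta L^3/3\to1-s_*$, so $q\sim(12\delta^2(1-s_*))^{1/3}$. The open cube $(-a,a)^n$ misses $D_\ep$, so $m_\ep\leq m$ for small $m$. Finally,
\[
\Pr(D_\ep)\geq\Pr(\max_i|X_i|>\ep)\sim nq\sim c_n(s_*)m^{2/3},
\]
as required.
\end{pf}

\subsection{Comparison with the normal distribution}
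Put
\[
C_\theta\eqdef\int\gamma^{1-\theta}=(2\pi)^{\theta/2}(1-\theta)^{-1/2}.
\]
The normal PDF does not maximize $\int\varphi^{1-\theta}$ for a given variance. It becomes the maximizer when the factor $\varphi^{-\theta}$ is computed from a Gaussian envelope of $\varphi$.

\begin{lemma}(entropy bound under a Gaussian envelope)\label{key}\\
Let $0\leq u\leq g$, where $g(x)=Ae^{-\lambda x^2}$ with $A>0$ and $\lambda\geq0$. If $\int u\leq1$ and $\int x^2u\leq1$, then
\[
\int ug^{-\theta}\leq C_\theta\qquad(0<\theta\leq2/3).
\]
\end{lemma}
\begin{pf}
If $\lambda=0$, Proposition \ref{bathtub} gives
$A^{-\theta}\int u\leq12^{\theta/2}\leq(2\pi e)^{\theta/2}\leq C_\theta$.

Let $\lambda>0$ and $\sigma\eqdef(2\lambda)^{-1/2}$, and write $u(x)=g(x)\chi(x/\sigma)$ with $0\leq\chi\leq1$. Put
\[
w\eqdef E[\chi(Z)],\qquad V\eqdef E[Z^2\chi(Z)],\qquad q(\alpha)\eqdef E[\chi(Z/\sqrt\alpha)].
\]
We may assume $w>0$. We claim that
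\begin{equation}\label{dilation}
q(\alpha)\leq w^{(3\alpha-1)/2}V^{(1-\alpha)/2}\qquad(1/3\leq\alpha\leq1).
\end{equation}
The assumptions say that $\sqrt{2\pi}A\sigma w\leq1$ and $\sqrt{2\pi}A\sigma^3V\leq1$. For $\alpha=1-\theta$ we have $\int ug^{-\theta}=A^\alpha\sigma\sqrt{2\pi/\alpha}\,q(\alpha)$. So (\ref{dilation}) implies the lemma. It is trivial for $w=1$, and we assume $w<1$.

\emph{Step 1: reduction to a set.} Consider the sets $S=\{|x|\leq a\}\cup\{|x|\geq b\}$ of normal measure $w$, where $0\leq a<b\leq\infty$. Their second moments vary continuously from the least possible value of $V$ (at $b=\infty$) to the greatest (at $a=0$). Choose $S$ with second moment $V$. In the two extreme cases, $\chi=\one_S$ a.e. Otherwise, let $\ell$ be the affine function of $x^2$ that agrees with $e^{(1-\alpha)x^2/2}$ at $a$ and $b$. By convexity,
\[
(\one_S-\chi)\bigl(e^{(1-\alpha)x^2/2}-\ell\bigr)\geq0.
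\]
Since $q(\alpha)=\sqrt\alpha\,E[\chi(Z)e^{(1-\alpha)Z^2/2}]$, replacing $\chi$ by $\one_S$ does not decrease $q(\alpha)$. By continuity, it suffices to treat $\chi=\one_S$ with $0<a<b<\infty$.

\emph{Step 2: the endpoint $\alpha=1/3$.} Let $W\eqdef|Z|e^{-Z^2/2}$. A change of variable gives
\[
V=3\sqrt3\,E[\chi(\sqrt3Z)W^2],\qquad 3\sqrt3\,E[W^2]=1.
\]
The PDF of $W$ at $y\in(0,e^{-1/2})$ is $\sqrt{2/\pi}\sum|1-z^2|^{-1}$, summed over the two positive roots of $ze^{-z^2/2}=y$. Both roots move toward $1$ as $y$ grows, so this PDF is increasing. Hence the quantile function $Q$ of $W$ is concave, with $Q(0)=0$. For $q=q(1/3)$, we obtain
\[
E[\chi(\sqrt3Z)W^2]\geq\int_0^qQ^2=q\int_0^1Q(qy)^2\,\mathrm dy\geq q^3E[W^2].
\]
Thus $q^3\leq V$, which is (\ref{dilation}) at $\alpha=1/3$. At $\alpha=1$, (\ref{dilation}) is an equality.

\emph{Step 3: between the endpoints.} The right side of (\ref{dilation}) is $we^{c(1-\alpha)}$, where $c\eqdef\frac12\ln(V/w^3)$. With $d\eqdef(b^2-a^2)/2$ and $\alpha_0\eqdef d^{-1}\ln(b/a)>0$, we have
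\[
q'(\alpha)=\frac{ae^{-\alpha a^2/2}-be^{-\alpha b^2/2}}{\sqrt{2\pi\alpha}}
=\frac{ae^{-\alpha a^2/2}}{\sqrt{2\pi\alpha}}\bigl(1-e^{-d(\alpha-\alpha_0)}\bigr).
\]

Suppose $c\geq0$. For $\alpha<\alpha_0$, put $y\eqdef b\sqrt\alpha$. Then
\[
0<-q'\leq\frac{y\gamma(y)}\alpha,\qquad q''\geq-q'\,\frac{1+y^2}{2\alpha},\qquad q\geq\Pr(|Z|\geq y)\geq\frac{2y\gamma(y)}{1+y^2}.
\]
The bound on $q''$ uses $a^3\leq ab^2$, and the last bound is Gordon's inequality \cite{gordon}. Hence $qq''\geq(q')^2$. So $\ln q(\alpha)+c\alpha$ is convex up to $\alpha_0$ and increasing afterwards. Its maximum on $[1/3,1]$ is at an endpoint, and (\ref{dilation}) follows.

Suppose $c<0$, and let $\Phi(\alpha)\eqdef q(\alpha)-we^{c(1-\alpha)}$. Then $\Phi'\geq0$ exactly where $k(\alpha)\eqdef e^{c\alpha}q'(\alpha)$ is at least $|c|we^c$. We have $k\leq0$ on $(0,\alpha_0]$. On $(\alpha_0,\infty)$, the function
\[
\frac{\alpha k'(\alpha)}{k(\alpha)}=-\frac12+\Bigl(c-\frac{a^2}2\Bigr)\alpha+\frac\alpha{\alpha-\alpha_0}\cdot\frac{d(\alpha-\alpha_0)}{e^{d(\alpha-\alpha_0)}-1}
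\]
is decreasing, so $k$ is unimodal there. Therefore $\{\Phi'\geq0\}$ is an interval. It contains $1$, because Proposition \ref{entropy} gives
\[
\Phi'(1)=\frac{w-V}2+cw=w\Bigl(\frac12\ln\frac{2\pi eV}w-h(\one_S\gamma/w)\Bigr)\geq0.
\]
So the maximum of $\Phi$ on $[1/3,1]$ is again at an endpoint.
\end{pf}

The envelopes come from Lagrange duality. We bound the duality gap by the method of Aubin and Ekeland \cite{aubin}.

\begin{prop}(Shapley--Folkman lemma \cite{starr})\label{sf}\\
Let $\Gamma_i\subset\R^2$ be finitely many nonempty sets. Every point of $\sum_i\operatorname{conv}\Gamma_i$ is a sum of points $z_i\in\operatorname{conv}\Gamma_i$ such that $z_i\in\Gamma_i$ for all but at most two $i$.
\end{prop}

\begin{lemma}(existence of Gaussian envelopes)\label{envelope}\\
Let $u_i$ be finitely many positive functions on nonempty sets $E_i\subset\R$. Let $r\in\R$ and $\delta>0$, and suppose that $\prod_iu_i(x_i)\leq\delta$ for all $x\in\prod_iE_i$ with $|x|^2>r$. Assume one of the following.

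(i) Each $\ln u_i$ has oscillation at most $\Delta$. In this case put $(r',\delta')\eqdef(r,e^{2\Delta}\delta)$.

(ii) $x^2\leq\Delta$ on each $E_i$. In this case put $(r',\delta')\eqdef(r+2\Delta,\delta)$.

\noindent If some $x\in\prod_iE_i$ has $|x|^2>r'$, then there are $\lambda\geq0$ and $A_i>0$ such that
\[
u_i(x)\leq A_ie^{-\lambda x^2}\ \text{ on }E_i,\qquad\prod_iA_i\leq\delta'e^{\lambda r'}.
\]
\end{lemma}
\begin{pf}
Let $\Gamma_i\eqdef\{(x^2,\ln u_i(x)) : x\in E_i\}$ and $\Gamma\eqdef\sum_i\operatorname{conv}\Gamma_i$. Decompose a point of $\Gamma$ by Proposition \ref{sf}. Replace each exceptional summand by a point of $\Gamma_i$ whose first coordinate (in case (i)) or second coordinate (in case (ii)) is no smaller. The other coordinate of the sum falls by at most $2\Delta$. Hence $\Gamma$ misses the open quadrant $\{(y,z) : y>r',\ z>\ln\delta'\}$.

By separation, there are $a,b\geq0$, not both zero, such that $a(y-r')+b(z-\ln\delta')\leq0$ on $\Gamma$. Some point of $\Gamma$ has $y>r'$, so $b>0$. Take $\lambda=a/b$ and $A_i=\sup_{E_i}u_i(x)e^{\lambda x^2}$.
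\end{pf}

\begin{theorem}(bound with the normal constant)\label{normal}\\
For every $X\in\mathcal P_n$, $\ep>0$ and $0<\theta<2/3$,
\[
\Pr(D_\ep)\leq(6n)^{4/(2-3\theta)}\,C_\theta^n\,m_\ep^\theta.
\]
The number $C_\theta$ cannot be decreased, even if the first factor is replaced by $e^{o(n)}$.
\end{theorem}
\begin{pf}
We may assume $m_\ep>0$. Let $\beta\eqdef2-3\theta$ and $E_i\eqdef\{n^{-3/\beta}\leq f_i\leq n^{1/\theta}\}$. On $E_i$, the oscillation of $\ln f_i$ is at most $\Delta\eqdef2\ln n/(\theta\beta)$. Integrating by parts and using (\ref{basic}), we get
\[
\int_{f_i<y}f_i^{1-\theta}\leq\frac{2\cdot12^{1/3}}\beta y^{\beta/3}.
\]
Also $\int_{f_i>y}f_i^{1-\theta}\leq y^{-\theta}$. Hence $\int_{\R\setminus E_i}f_i^{1-\theta}\leq7/(\beta n)$.

Split $D_\ep$ according to the set $S\eqdef\{i : x_i\notin E_i\}$, and let $T$ be the complement of $S$. Fix $x_S$ with $f_S\eqdef\prod_{i\in S}f_i(x_i)>0$, and put $r\eqdef\ep^2-|x_S|^2$. We claim that
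\begin{equation}\label{conditional}
\Pr\bigl(X_i\in E_i\text{ for all }i\in T,\ |X_T|^2>r\bigr)\leq(e^{2\Delta}m_\ep/f_S)^\theta C_\theta^{|T|}.
\end{equation}
Assume that the event is nonempty. If $T=\emptyset$, then $f_S\leq m_\ep$ and the claim holds. Otherwise, Lemma \ref{envelope}(i) gives envelopes $g_i=A_ie^{-\lambda x^2}$ with $\prod_{i\in T}g_i(x_i)\leq e^{2\Delta}m_\ep/f_S$ on the event. Its probability is therefore at most $(e^{2\Delta}m_\ep/f_S)^\theta\prod_{i\in T}\int_{E_i}f_ig_i^{-\theta}$, and Lemma \ref{key} gives (\ref{conditional}).

Multiplying (\ref{conditional}) by $f_S$, integrating over $x_S$ and summing over $S$, we obtain
\[
\Pr(D_\ep)\leq n^{4/\beta}m_\ep^\theta\Bigl(C_\theta+\frac7{\beta n}\Bigr)^n.
\]
The bound follows from $C_\theta\geq1$ and $e^7<6^4$.

For the last assertion, recall Cram\'er's theorem for independent standard normal variables:
\begin{equation}\label{cramer}
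\Pr(Z_1^2+\dots+Z_n^2\geq yn)=e^{-\frac n2(y-1-\ln y)+o(n)}\qquad(y>1).
\end{equation}
For the standard normal vector, $y=1/(1-\theta)$ and $\ep^2=yn$, the right side equals $C_\theta^nm_\ep^\theta e^{o(n)}$.
\end{pf}

\subsection{Three regimes in high dimension}
We now fix $t>1$ and $\kappa>0$, and put
\[
\ep\eqdef\sqrt{tn},\qquad\Pi_n\eqdef B_n(\ep,\kappa^{-n/2}).
\]
The behavior of $\Pi_n$ involves two one-dimensional quantities.

For $0<\lambda\leq1/2$, let $\varphi_\lambda$ be the PDF of variance $1$ that is proportional to $e^{-\lambda x^2}\one_{\{|x|\leq a\}}$ for some $a\leq\infty$. Thus $\varphi_{1/2}=\gamma$. For $12<\kappa<2\pi e$, define
\[
\rho(\kappa)\eqdef\sup_{0<\lambda\leq1/2}\frac{h(\varphi_\lambda)-\frac12\ln\kappa}\lambda.
\]
Taking $\lambda=1/2$ shows that $\rho>0$. Since $h(\varphi_\lambda)=\lambda-\ln\varphi_\lambda(0)\leq\lambda+\frac12\ln12$, we have $\rho\leq1-\ln(\kappa/12)<1$. The function $\rho$ is convex in $\ln\kappa$, and hence continuous.

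Next, call a PDF $\varphi$ \emph{admissible} if $\int x^2\varphi\leq1$ and $\varphi(x)\leq\kappa^{-1/2}e^{\lambda(t-x^2)}$ for some $\lambda\geq0$. Let $M_*$ be the infimum of $\|\varphi\|_\infty$ over admissible $\varphi$. The PDF $U_a$ is admissible when $a^2<\min(t,3)$, so
\begin{equation}\label{mstar}
\frac1{12}\leq M_*^2\leq\frac1{4\min(t,3)}.
\end{equation}
In particular, $M_*^2=1/12$ for $t\geq3$.

\begin{lemma}(height of an envelope)\label{height}\\
Let $12<\kappa<2\pi e$ and $\lambda\geq0$. If a PDF $\varphi\leq Ae^{-\lambda x^2}$ has second moment $v\leq1$, then $A\geq\kappa^{-1/2}e^{\lambda(v-\rho(\kappa))}$.
\end{lemma}
\begin{pf}
First let $v=1$. For $\lambda=0$, use Proposition \ref{bathtub}.

For $0<\lambda\leq1/2$, we have $A\geq\varphi_\lambda(0)$. This is clear for $\lambda=1/2$. For $\lambda<1/2$, the opposite inequality would make $(x^2-a^2)(\varphi-\varphi_\lambda)$ nonnegative, and positive on $(-a,a)$, although its integral is $0$. Hence
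\[
\ln A-\lambda\geq-h(\varphi_\lambda)\geq-\tfrac12\ln\kappa-\lambda\rho.
\]

For $\lambda>1/2$, Proposition \ref{entropy} gives
\[
\ln A-\lambda\geq-h(\varphi)\geq-h(\gamma)\geq-\tfrac12\ln\kappa-\tfrac12\rho\geq-\tfrac12\ln\kappa-\lambda\rho.
\]

For $v<1$, rescaling to second moment $1$ gives the stronger bound $\sqrt v\,A\geq\kappa^{-1/2}e^{\lambda v(1-\rho)}$.
\end{pf}

In the next two lemmas and in the upper bounds below, $X\in\mathcal P_n$ satisfies $m_\ep\leq\kappa^{-n/2}$, and error terms are uniform in $X$. We use the following notation.
\begin{itemize}
\item $K\eqdef\sqrt n$, and $\tilde f_i$ is the PDF of $X_i$ conditioned on $X_i^2\leq K$. Thus $\tilde f_i\leq f_i/(1-1/K)$, and $(1-1/K)^{-n}=e^{o(n)}$.
\item $v_i\eqdef\int x^2\tilde f_i\leq1$ and $v\eqdef\frac1n\sum_iv_i$.
\item $R_i\eqdef\sup\{x^2 : f_i(x)\geq n^{-6}\}\leq\infty$ and $H\eqdef\{i : R_i>K\}$.
\item $Y_i\eqdef X_i^2\one_{\{f_i(X_i)\geq n^{-6}\}}$.
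\end{itemize}
Then $Y_i\leq R_i$, $E[Y_i]\leq1$ and $\operatorname{Var}Y_i\leq R_i$. By (\ref{basic}), $|X|^2=\sum_iY_i$ except with probability $O(n^{-3})$.

\begin{lemma}(fixing the long-range coordinates)\label{freeze}\\
Let $0<b\leq t+2$ and $\sum_{i\in H}R_i>bn$. Then there is a set $T$ of $n-O(\sqrt n)$ indices such that
\[
\prod_{i\in T}\tilde f_i(x_i)\leq\kappa^{-n/2}e^{o(n)}\qquad\text{whenever }|x_T|^2\geq(t-b)n.
\]
\end{lemma}
\begin{pf}
A minimal $S\subset H$ with $\sum_{i\in S}R_i>bn$ has at most $bn/K+1$ elements. Choose $x_S$ with $|x_S|^2>bn$ and $f_i(x_i)\geq n^{-6}$ for $i\in S$. Let $T$ be the complement of $S$. For the stated $x_T$, we have $|x|>\ep$, so $\prod_{i\in T}f_i(x_i)\leq n^{6|S|}\kappa^{-n/2}$.
\end{pf}

\begin{lemma}(product of the suprema)\label{suprema}\\
For every $j$, we have $\prod_{i\neq j}M_i\geq M_*^ne^{-o(n)}$.
\end{lemma}
\begin{pf}
Suppose that, along a sequence of dimensions, the geometric mean of the $M_i$ with $i\neq j$ tends to some $M<M_*$. All means and products below are over $i\neq j$. Fixing $x_j$ with $f_j(x_j)\geq1/4$, we see that $\prod\tilde f_i(x_i)\leq\kappa^{-n/2}e^{o(n)}$ whenever $\sum x_i^2>tn$.

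We average the distributions by displacement interpolation \cite{mccann}. Let $Q_i$ be the quantile function of $\tilde f_i$, and let $Q$ be the arithmetic mean of the $Q_i$. Suppose that $\tilde f_i\leq A_ie^{-\lambda x^2}$ for all $i$, with $\lambda\geq0$, and let $A$ be the geometric mean of the $A_i$. Since $Q_i'\tilde f_i(Q_i)=1$ a.e., the AM-GM inequality and the convexity of $x^2$ give $Q'\cdot Ae^{-\lambda Q^2}\geq1$ a.e. Hence $Q$ is the quantile function of a PDF $\psi_n\leq Ae^{-\lambda x^2}$.

Taking $\lambda=0$ gives $\psi_n\leq M+o(1)$. Also $\int x^2\psi_n\leq1$ by convexity. Now apply Lemma \ref{envelope}(ii) on the sets $\{\tilde f_i>0\}$. If no point of their product has $\sum x_i^2>tn+2K$, then $\psi_n$ is supported in $x^2\leq t+o(1)$. Otherwise, for some $\lambda_n\geq0$,
\[
\psi_n(x)\leq(1+o(1))\kappa^{-1/2}e^{\lambda_n(t+o(1)-x^2)}.
\]

Pass to a subsequence on which the same alternative holds, $\psi_n$ converges weakly, and (in the second alternative) $\lambda_n$ converges in $[0,\infty]$. The limit is a PDF $\psi\leq M$ with second moment at most $1$. If $\lambda_n$ has a finite limit, then $\psi$ is admissible, so $M\geq M_*$. In the other cases $\psi$ is supported in $x^2\leq t$. Then $M^2\geq1/(4\min(t,3))\geq M_*^2$ by Proposition \ref{bathtub} and (\ref{mstar}). Both conclusions contradict $M<M_*$.
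\end{pf}

\begin{theorem}(three regimes)\label{phases}\\
Let $t>1$ and $\kappa>0$ be fixed, and let $n\to\infty$.

(a) If $\kappa\leq12$, then
\[
\lim\Pi_n=1-\exp\Bigl(-\frac{12-\kappa}{12t-\kappa}\Bigr).
\]

(b) If $12<\kappa<2\pi e$ and $\nu\eqdef\rho(\kappa)/(t-1)$, then
\[
\frac{\lceil\nu\rceil}{t-1}\leq\liminf n\Pi_n\leq\limsup n\Pi_n\leq\frac{\lfloor\nu\rfloor+1}{t-1}.
\]
The two sides agree unless $\nu$ is an integer. In particular, $n\Pi_n\to1/(t-1)$ for $t\geq2$.

(c) If $\kappa>2\pi e$, then $\Pi_n$ decays exponentially. Put
\[
\tau\eqdef\ln\frac\kappa{2\pi},\qquad G\eqdef\frac{\tau-1-\ln\min(t,\tau)}2,\qquad J\eqdef\frac13\ln(\kappa M_*^2).
\]
If $\tau\leq3$ or $\tau\geq t$, then
\[
\lim\Bigl(-\frac1n\ln\Pi_n\Bigr)=\min(G,J)>0.
\]
If $3<\tau<t$, then every limit point of $-\frac1n\ln\Pi_n$ lies in $[\frac\tau3-\frac12\ln3,\ \min(G,J)]$, an interval of length less than $0.34$.
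\end{theorem}
\begin{pf}
Throughout, $\eta>0$ is a small constant, which tends to $0$ after $n\to\infty$.

\emph{Lower bound in (a).} We may assume $s\eqdef\kappa/12<1$. Give every coordinate the PDF $(1-q)U_{\sqrt{3s}}+qU_{L-1,L}$, where $L^2=(t-s+\eta)n$ and $q\sim(1-s)/L^2$ makes the variance $1$. For large $n$, this PDF is at most $\kappa^{-1/2}$. The coordinates drawn from the first component contribute $(s+o(1))n$ to $|X|^2$, in probability. So one draw from the second component suffices, and $\Pr(D_\ep)\geq1-(1-q)^n-o(1)$. This gives the limit $1-\exp(-\frac{1-s}{t-s})$, which is the stated value.

\emph{Upper bound in (a).} If $\sum_{i\in H}R_i\leq tn$, then $\sum_iY_i$ has mean at most $n$ and variance $O(n^{3/2})$, so $\Pr(D_\ep)\to0$.

Otherwise, Lemma \ref{freeze} with $b=t$ and Proposition \ref{bathtub} give $\prod_{i\in T}12v_i\geq\kappa^ne^{-o(n)}$. By the AM-GM inequality, we may pass to a subsequence on which $v\to s\in[\kappa/12,1]$. The sum $\sum_iX_i^2\one_{\{X_i^2\leq K\}}$ has mean $(s+o(1))n$ and variance at most $Kn$. The variables $\xi_i\eqdef X_i^2\one_{\{X_i^2>K\}}$ have means at most $1$, with total $(1-s+o(1))n$.

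Let $y\eqdef(t-s-\eta)/(1-s+\eta)>1$, and fix $N$ with $Ny\geq N+1$. Divide the $\xi_i$ into $N$ groups whose total means differ by at most $1$. For large $n$, each group has total mean at most $(1-s+\eta)n/N$. Theorem 1.1 of \cite{fu} shows that $N$ independent nonnegative variables with means at most $1$ have sum at least $z$ with probability at most $1-(1-1/z)^N$, for any $z\geq N+1$. Applying it to the rescaled group sums, we obtain
\[
\Pr(D_\ep)\leq\Pr\Bigl(\sum_i\xi_i\geq(t-s-\eta)n\Bigr)+o(1)\leq1-\Bigl(1-\frac1{Ny}\Bigr)^N+o(1).
\]
As $N\to\infty$ and $\eta\to0$, the bound tends to $1-\exp(-\frac{1-s}{t-s})$. This is largest at $s=\kappa/12$.

\emph{Lower bound in (b).} Let $k\eqdef\lceil\nu\rceil$ and $d\eqdef(k-1)(t-1)+k\eta$. For small $\eta$ we have $d<\rho$, so there is $\lambda$ with $h(\varphi_\lambda)-\lambda d>\frac12\ln\kappa$. Give $n-k$ coordinates the PDF $\varphi_\lambda$. Give the other $k$ the PDF $(1-q)U_{\sqrt{3\eta}}+qU_{L-1,L}$, where $L^2=(t-1+\eta)n$ and $q\sim(1-\eta)/L^2$ makes the variance $1$.

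At a point of $D_\ep$ with $f>0$, the squares of the first $n-k$ coordinates add up to at least $tn-kL^2=(1-d)n$. Hence
\[
m_\ep=O\bigl(\varphi_\lambda(0)^ne^{-\lambda(1-d)n}\bigr)=O\bigl(e^{-n(h(\varphi_\lambda)-\lambda d)}\bigr)=o(\kappa^{-n/2}).
\]
By the law of large numbers, $\Pr(D_\ep)\geq(1-o(1))kq$, which proves the lower bound.

\emph{Upper bound in (b).} We first show that, for large $n$,
\begin{equation}\label{budget}
\sum_{i\in H}R_i\leq bn,\qquad b\eqdef t-v+\rho+\eta.
\end{equation}
Suppose not. Take $T$ from Lemma \ref{freeze}, and put $r\eqdef(t-b)n=(v-\rho-\eta)n$. Choose $\kappa'\in(12,\kappa)$ with $\rho'\eqdef\rho(\kappa')<\rho+\eta$. For large $n$,
\[
r+2K<\sum_{i\in T}(v_i-\rho').
\]
In particular, $\prod_{i\in T}\tilde f_i$ is positive at some point with $|x_T|^2>r+2K$. Lemma \ref{envelope}(ii), together with Lemma \ref{height} for $\kappa'$, gives
\[
(\kappa')^{-|T|/2}e^{\lambda\sum_{i\in T}(v_i-\rho')}\leq\prod_{i\in T}A_i\leq\kappa^{-n/2}e^{o(n)}e^{\lambda(r+2K)}
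\]
for some $\lambda\geq0$. This is impossible for large $n$, and (\ref{budget}) follows.

Call $i$ \emph{large} if $R_i>\eta n/4$. By (\ref{budget}), there are at most $N\eqdef4(t+2)/\eta$ large indices, and $|H|=O(\sqrt n)$. Since $E[Y_i]\leq v_i$ for $i\notin H$, the sum of the $Y_i$ over the indices that are not large has mean at most $vn+O(\sqrt n)$. Its variance $\sigma^2$ is $O(n^{3/2})$. For independent summands in $[0,R]$, Bennett's inequality \cite{bennett} bounds the probability of exceeding the mean by $y$ by $(e\sigma^2/(yR))^{y/R}$. Taking $y=\eta n$ and $R=\eta n/4$, we see that this sum exceeds $(v+2\eta)n$ with probability $O(n^{-2})$.

By Markov's inequality and independence, the probability that $Y_i>\eta n/N$ for two large indices is also $O(n^{-2})$. So, up to probability $O(n^{-2})$, the event $X\in D_\ep$ forces $Y_i\geq(t-v-3\eta)n$ for some large $i$. For each $i$, this has probability at most $1/((t-1-3\eta)n)$. By (\ref{budget}), the number of indices for which it is possible is at most
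\[
\frac b{t-v-3\eta}\leq1+\frac{\rho+4\eta}{t-1-3\eta}.
\]
That number is an integer, so it is at most $1+\lfloor\nu\rfloor$ for small $\eta$.

\emph{Upper bounds in (c).} We have $\Pr(D_\ep)\leq1/t$. So Lemmas \ref{onelarge} and \ref{suprema} and Stirling's formula give
\[
\Pi_n\leq e^{o(n)}\bigl(e^{-nJ}+(2\pi et/\kappa)^{n/2}\bigr).
\]
This is the required bound for $\tau\geq t$. For $\tau<t$, Theorem \ref{normal} gives
\[
-\frac1n\ln\Pi_n\geq\frac{\theta\tau+\ln(1-\theta)}2-o(1).
\]
Let $\theta$ increase to $\min(1-1/\tau,2/3)$. The limit is $G$ if $\tau\leq3$, and $\frac\tau3-\frac12\ln3$ if $\tau>3$. In the second case $t>3$, so $J=\frac\tau3-\frac13\ln\frac6\pi$. This exceeds $\frac\tau3-\frac12\ln3$ by less than $0.34$.

It remains to prove $\Pi_n\geq e^{-n\min(G,J)-o(n)}$ for all $\kappa>2\pi e$.

\emph{Examples with rate $G$.} If $\tau\geq t$, take centered normal coordinates of variance $\sigma^2<1$, where $t/\sigma^2+\ln\sigma^2=\tau+\eta$. Then $m_\ep<\kappa^{-n/2}$, and (\ref{cramer}) gives the rate $G+\eta/2$.

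If $\tau<t$, take $n-1$ standard normal coordinates. Give the last coordinate the PDF $(1-q)U_1+qU_{L-1,L}$, where $L^2=(t-\tau-\eta)n$ and $q\sim2/(3L^2)$ makes the variance $1$. At a point of $D_\ep$ with $f>0$, the squares of the normal coordinates add up to at least $(\tau+\eta)n$. Hence $m_\ep=o(\kappa^{-n/2})$. Moreover,
\[
\Pr(D_\ep)\geq q\Pr\bigl(Z_1^2+\dots+Z_{n-1}^2\geq(\tau+\eta)n+2L\bigr).
\]
By (\ref{cramer}), the rate of the right side tends to $G$ as $\eta\to0$.

\emph{An example with rate $J$.} If $\kappa\leq(2\pi e)^3/144$, then $J\geq\frac13\ln\frac\kappa{12}\geq\frac12\ln\frac\kappa{2\pi e}\geq G$, and no further example is needed. Since $(2\pi e)^3/144>34>12e$, we may assume $\kappa>12e$.

Let $\varphi$ be admissible with parameter $\lambda$, and let $M\eqdef\|\varphi\|_\infty$. By symmetrizing, we may take $\varphi$ even. From $12^{-1/2}\leq M\leq\kappa^{-1/2}e^{\lambda t}$, we get $2\lambda t>1$. Fix $c>1$ and let $\psi(x)\eqdef c\varphi(cx)$. On $D_\ep$,
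\[
\prod_i\psi(x_i)\leq\kappa^{-n/2}\bigl(ce^{(1-c^2)/2}\bigr)^n=o(\kappa^{-n/2}).
\]
Replace the first factor by $(1-q)\psi+qU_L$, where $q$ and $L$ solve
\[
\frac q{2L}=\delta\eqdef\frac{\kappa^{-n/2}}{2(cM)^{n-1}},\qquad\frac{qL^2}3=1-c^{-2}.
\]
Then $q^3=12\delta^2(1-c^{-2})$ is exponentially small and $L$ is exponentially large. All variances are at most $1$, and $m_\ep<\kappa^{-n/2}$ for large $n$. Finally,
\[
\Pr(D_\ep)\geq q(1-\ep/L)=(\kappa c^2M^2)^{-n/3}e^{o(n)}.
\]
Letting $c\to1$ and $M\to M_*$ completes the proof.
\end{pf}

The example in (a) has identically distributed coordinates, while the example in (b) has a bounded number of exceptional ones. The next result shows that (b) needs unequal distributions.

\begin{corollary}\label{iid}
Let $t>1$, $\kappa>12$ and $\ep^2=tn$. There is $c>0$ such that, for all large $n$, every $X\in\mathcal P_n$ with identically distributed coordinates and $m_\ep\leq\kappa^{-n/2}$ satisfies $\Pr(D_\ep)\leq e^{-cn}$.
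\end{corollary}
\begin{pf}
Let $2t\leq x^2\leq tn$ and $k\eqdef\lfloor tn/x^2\rfloor+1$, so that $k\leq2tn/x^2\leq n$. A point with $k$ coordinates equal to $x$ has norm greater than $\ep$. By (\ref{basic}), $f_1(x)^k\leq(12/\kappa)^{n/2}$, and hence
\[
f_1(x)\leq(12/\kappa)^{x^2/(4t)}.
\]
So the variables $X_i^2\one_{\{|X_i|\leq\ep\}}$ have mean at most $1$ and a uniformly bounded exponential moment. By Bernstein's inequality, their sum reaches $tn$ with exponentially small probability. Finally, (\ref{pi}) gives $\Pr(|X_i|>\ep)\leq(12/\kappa)^{n/3}$.
\end{pf}

\section{Conclusion}
Independence of the coordinates raises the exponent in Nishiyama's inequality from $2/(n+2)$ to $2/3$, and no further. In high dimension, with $\ep^2=tn>n$, the order of the best bound changes at $\kappa=12$ and at $\kappa=2\pi e$. These are the values of $e^{2h}$ for the uniform and normal distributions of variance $1$.

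Theorem \ref{phases} leaves some cases open. For $3<\ln(\kappa/2\pi)<t$, it gives the exponential rate only to within $0.34$. When $\nu$ is an integer, it gives the coefficient of $1/n$ only to within $1/(t-1)$. It does not cover $\kappa=2\pi e$ or $t\leq1$.

\end{document}
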